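\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\indx}[1]{\mathcal{I}_{#1}}
\newcommand{\transp}{{\sf T}}
\newcommand{\define}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\blacksquare$\par\vspace{1ex}}

\begin{document}

\title{A Lyapunov Characterization of Nonlinear Robust D-Stability with Application to Independently Retuned Decentralized Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust block $D$-stability is the matrix property which allows the loops of a decentralized integral controller to be tuned independently. We extend this property to nonlinear maps and characterize it. A $C^2$ map has the property if and only if its partial equilibria are unique and nondegenerate and any one of three conditions holds: its nonlinear Schur complements are exponentially stable on bounded sets; its trajectories obey a length bound which is uniform in the gains; or it admits, on each bounded set, a Lyapunov function with gain-independent bounds. For nonlinear plants which are exponentially stable on bounded sets, these conditions on the steady-state map are necessary and sufficient for semiglobal low-gain regulation in every loop configuration, with overshoot and gain-weighted integral errors bounded uniformly in the gains. The gains need not be ordered or comparable, and each loop may retune online subject to the local constraint $|\dot\varepsilon_i|\le\delta\varepsilon_i^2$ with $\delta$ small. The exponent $2$ is optimal.
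\end{abstract}

\section{Introduction}

A block partitioned matrix $A$ is \emph{block $D$-stable} if $\dot\eta=DA\eta$ is asymptotically stable however the positive diagonal matrix $D$ distributes speeds among the blocks. It is \emph{robustly} block $D$-stable if all nearby matrices share this property \cite{Hartfiel,Cain,AbedStrong}. These notions govern linear singular perturbation problems with several small parameters \cite{KK}, and they govern the decentralized integral controllers
\[
\dot\eta_i=-\varepsilon_i e_i,\qquad i=1,\ldots,N,
\]
in which $N$ operators regulate their own errors $e_i$ on a shared stable plant, each choosing a small gain $\varepsilon_i$ without consulting the others \cite{CM}.

Casasanta and Simpson-Porco \cite{CSP} recently proved that $A$ is robustly block $D$-stable exactly when, for fixed $Q>0$, the equation $A^\transp DP_D+P_DDA=-Q$ has solutions $P_D>0$ with $\sup_D\|P_DD\|<\infty$. They deduced a sufficient condition for decentralized integral control of LTI plants with constant gains, and proposed the extension of robust $D$-stability to nonlinear systems as the next problem. Two obstacles stand in the way. First, already for $A=-I$ and $Q=I$ one has $P_D=D^{-1}/2$. The sublevel sets of $\eta^\transp P_D\eta$ degenerate as the gains separate, so they do not supply a gain-independent region of attraction. Second, gains tuned online vary in time. A fast loop may change its gain many times while a slow loop barely moves, and the two may later exchange roles.

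Existing results address parts of this problem. Centralized low-gain integral control of nonlinear plants is understood under monotonicity \cite{DL} or contraction \cite{SP}, and a steady-state sufficient condition for the decentralized case appears in \cite{SBL}. For linear multiparameter singular perturbations, Abed \cite{AbedStrong,AbedDec} removed the bounded-ratio hypothesis of \cite{KK} in the time-invariant case, but retained it in the time-varying case. For nonlinear systems with constant parameters there are results for a prescribed ordering of the time scales \cite{Hopp,SGCD}, and Khalil \cite{Khalil87} gave sufficient Lyapunov conditions which do not restrict the ratios. To our knowledge, no necessary and sufficient condition is available for nonlinear plants, and robust $D$-stability has not been shown to tolerate independent retuning even for LTI plants.

\smallskip

\textit{Contributions:} We define robust block $D$-stability for $C^2$ maps and characterize it in three ways (Theorem~\ref{Thm:Main}). The three conditions remain equivalent for locally Lipschitz maps, which allows projections. The central object is a semiglobal Lyapunov function which decreases in proportion to the \emph{distance travelled} by the state, with constants independent of the gains. It yields a finite-interval Tikhonov theorem for small, unordered time constants with small derivatives (Corollary~\ref{Cor:Tikhonov}). For plants that are exponentially stable on bounded sets, it also yields a necessary and sufficient condition for semiglobal decentralized integral control with gain-independent transient bounds, under a purely local limit on the retuning rate (Theorem~\ref{Thm:Control}). We give two tests for the condition, and an example showing that the rate limit has the optimal order.

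\smallskip

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\ball_R$ for the open ball of radius $R$ about the origin, and $\partial F$ for the Jacobian of $F$. Let $\indx{N}\define\{1,\ldots,N\}$. Vectors have blocks indexed by $0,\ldots,N$. For $\sigma\subseteq\indx{N}$ we set $\bar\sigma\define\{0,\ldots,N\}\setminus\sigma$, and $\eta_\sigma$ collects the blocks in $\sigma$. The letter $C\ge1$ denotes a constant which may grow from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

\section{Block $D$-Stability Concepts for Nonlinear Maps}

We first record the linear facts for comparison and later use.

\begin{proposition}[{\cite[Proposition 2 and Theorem 1]{CSP}}]\label{Prop:Linear}
If a matrix $A$ is robustly block $D$-stable, then so are its block principal submatrices and block Schur complements, and $\sup_D\|P_DD\|<\infty$ for each $Q=Q^\transp>0$.
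\end{proposition}

Now let $\eta=\mathrm{col}(\eta_0,\ldots,\eta_N)\in\real^n$ with $\eta_i\in\real^{n_i}$. The block $\eta_0$, which may be empty, holds references and disturbances. Let $F=\mathrm{col}(0,F_1,\ldots,F_N):\real^n\to\real^n$ be locally Lipschitz. For a configuration $\sigma\subseteq\indx{N}$, put
\[
\mathcal D_\sigma\define\{\mathrm{blkdiag}(d_0I_{n_0},\ldots,d_NI_{n_N})\mid d_i>0\text{ for }i\in\sigma,\ d_i=0\text{ otherwise}\},
\]
and let $I_\sigma\in\mathcal D_\sigma$ be the element with unit gains. We identify $D\in\mathcal D_\sigma$ with its vector of \emph{time constants} $\tau=(1/d_i)_{i\in\sigma}$, and study
\begin{equation}\label{Eq:Flow}
\dot\eta=DF(\eta),\qquad D\in\mathcal D_\sigma.
\end{equation}
This flow preserves each \emph{$\sigma$-slice}, meaning each affine subspace obtained by fixing $\eta_{\bar\sigma}$.

\begin{definition}
The map $F$ is \emph{totally block $D$-stable} if, for every $\sigma$ and every $D\in\mathcal D_\sigma$, the restriction of \eqref{Eq:Flow} to each $\sigma$-slice has a globally asymptotically stable equilibrium.
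\end{definition}

\begin{definition}\label{Def:Robust}
A $C^2$ map $F$ is \emph{robustly block $D$-stable} if
\begin{enumerate}
\item[(a)] solutions of \eqref{Eq:Flow} starting in a bounded set remain in a bounded set independent of $\sigma$ and $D$;
\item[(b)] for each $R>0$ there is $\mu>0$ such that $F+B$ is totally block $D$-stable for every $C^1$ map $B$ supported in $\ball_R$ with $B_0=0$ and $|B|+\|\partial B\|\le\mu$.
\end{enumerate}
\end{definition}

Requirement (a) excludes overshoots which grow without bound as the gains separate. Requirement (b) concerns one constant $D$ at a time and asks for no rate of convergence. We will see that for linear maps the definition reduces to the matrix notion. The next definition replaces invertibility of the block principal submatrices.

\begin{definition}
The map $F$ is \emph{regular} if, for every $\sigma$ and $\eta$, the $\sigma$-slice through $\eta$ contains exactly one zero $\pi_\sigma(\eta)$ of $F_\sigma$, and on each bounded set
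\[
r_\sigma(\eta)\define|\eta-\pi_\sigma(\eta)|\le C|F_\sigma(\eta)|.
\]
By convention $\pi_\emptyset(\eta)=\eta$.
\end{definition}

The map $\pi_\sigma$ depends only on $\eta_{\bar\sigma}$. It is locally Lipschitz, as one sees by applying the inequality at the point with blocks $\pi_\sigma(\eta)_\sigma$ and $\eta'_{\bar\sigma}$.

Let $F$ be regular, and split $\sigma$ into disjoint sets $\alpha\ne\emptyset$ and $\beta$. If the loops in $\beta$ are perfectly regulated, those in $\alpha$ obey the \emph{Schur complement system}
\begin{equation}\label{Eq:Schur}
\dot\eta=\bar DF(\pi_\beta(\eta)),\qquad \bar D\in\mathcal D_\alpha,
\end{equation}
in which $\eta_\beta$ plays no role. For linear $F$ this is the flow of a scaled Schur complement of $A_{\sigma,\sigma}$. The distance to equilibrium is $q(\eta)\define|\eta_\alpha-\pi_\sigma(\eta)_\alpha|$. We call \eqref{Eq:Schur} \emph{exponentially stable on bounded sets} if the solutions from any bounded set exist for $t\ge0$ and satisfy $q(\eta(t))\le Ce^{-t/C}q(\eta(0))$. Here $C$ may depend on the set and on $\bar D$.

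Since $\pi_\beta\circ\pi_\sigma=\pi_\sigma=\pi_\sigma\circ\pi_\beta$, we have $q\le|\pi_\beta(\eta)-\pi_\sigma(\eta)|\le Cq$ on bounded sets. On such sets it follows that
\begin{equation}\label{Eq:Compare}
r_\sigma\asymp|F_\sigma|\asymp q+r_\beta,\qquad q\asymp r_\sigma\circ\pi_\beta\asymp|F_\alpha\circ\pi_\beta|.
\end{equation}

\section{Main Result: A Lyapunov Characterization of Nonlinear Robust Block $D$-Stability}

\begin{theorem}\label{Thm:Main}
For a locally Lipschitz map $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is regular, and every Schur complement system \eqref{Eq:Schur} is exponentially stable on bounded sets.
\item[(ii)] $F$ is regular, and for every $\sigma$ and $R>0$ there are constants $M\ge1$, $\rho<1$ and a locally Lipschitz function $V(\eta,\tau)\in[0,1]$, defined for $|\eta_{\bar\sigma}|<R$ and $\tau\in(0,\infty)^\sigma$, such that
\begin{equation}\label{Eq:V0}
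\min\{1,r_\sigma/M\}\le V\le Mr_\sigma,\qquad V\le\rho\ \text{ for }\eta\in\ball_R,
\end{equation}
and, almost everywhere on $\{V<1\}$,
\begin{subequations}\label{Eq:V}
\begin{align}
\nabla_\eta V^\transp DF(\eta)&\le-|DF(\eta)|/M,\label{Eq:Va}\\
|\nabla_\eta V|&\le M,\label{Eq:Vb}\\
|\nabla_\tau V|&\le M|DF(\eta)|.\label{Eq:Vc}
\end{align}
\end{subequations}
\item[(iii)] $F$ is regular, and for every bounded set there is $L$ such that, for all $\sigma$ and all $D\in\mathcal D_\sigma$, the solutions of \eqref{Eq:Flow} from that set exist for $t\ge0$ and satisfy
\[
\int_0^\infty|\dot\eta(t)|\,dt\le L\,r_\sigma(\eta(0)).
\]
\end{enumerate}
If $F$ is $C^2$, each condition is equivalent to robust block $D$-stability of $F$.
\end{theorem}

We therefore call a locally Lipschitz map robustly block $D$-stable when it satisfies (i)--(iii). Condition (i) involves fewer than $3^N$ maps and assumes no uniformity in the gains, whereas (ii) and (iii) are fully uniform. By \eqref{Eq:V0}, the sublevel sets of $V$ do not degenerate. By \eqref{Eq:Va} and \eqref{Eq:Vb}, trajectories cross them at an angle bounded away from zero. Finally, \eqref{Eq:Vc} bounds the cost of changing a time constant by the current dissipation, however far apart the time scales are. Lyapunov tests based on arc length were developed for a single vector field in \cite{BB}.

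Suppose $F$ is linear, with matrix $A$ on the blocks $1,\ldots,N$. If $A$ is robustly block $D$-stable, the first part of Proposition~\ref{Prop:Linear} gives (i). Conversely, the proof below shows that Definition~\ref{Def:Robust}(b) forces $A$ to be robustly block $D$-stable. The two notions thus agree. Moreover, the bound of \cite{CSP} follows from (iii), because
\[
P_DD=\int_0^\infty (e^{tDA})^\transp Q\,\Big(\frac{d}{dt}e^{tDA}\Big)A^{-1}\,dt .
\]

We will use \eqref{Eq:V} through the following inequality. Along any locally Lipschitz curve $(\eta(t),\tau(t))$ in $\{V<1\}$, for almost every $t$,
\begin{equation}\label{Eq:Diss}
\dot V\le-\big(M^{-1}-M|\dot\tau|\big)|DF(\eta)|+M|\dot\eta-DF(\eta)|.
\end{equation}
Indeed, every generalized gradient of $V$ is a convex combination of limits of gradients taken outside a prescribed null set \cite[Theorem 2.5.1]{Clarke}. It therefore satisfies \eqref{Eq:V}, and $\dot V$ is at most the generalized directional derivative. Other almost-everywhere gradient bounds pass to curves in the same way.

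\begin{pfof}{Theorem \ref{Thm:Main}}
We begin with (i)$\Rightarrow$(ii), which is the main step. It uses two lemmas, proved in the Appendix. The first is a classical converse construction (cf.\ \cite{LSW}). The second is a variant of the composite method of \cite{SK}, using a maximum as in \cite{JMW}.

\begin{lemma}\label{Lem:Converse}
Let $g$ and $q\ge0$ be locally Lipschitz. Suppose the solutions of $\dot z=g(z)$ from any bounded set are uniformly bounded and satisfy $q(z(t))\le Ce^{-t/C}q(z(0))$. Then there is a locally Lipschitz $U\ge q$ such that, on bounded sets, $U\le Cq$ and $\nabla U^\transp g\le-U/C$ almost everywhere.
\end{lemma}

\begin{lemma}\label{Lem:Composite}
Let $U,W$ be locally Lipschitz, and let dots denote derivatives along a given vector field or locally Lipschitz curve. Suppose that functions $a,b\ge0$ and constants $C\ge1$, $\kappa>0$ satisfy, almost everywhere,
\begin{equation}\label{Eq:TwoScale}
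\dot U\le-\frac aC+C\kappa(a+b),\qquad
\dot W\le-\frac bC+C(a+\kappa b),\qquad
a\le C\kappa b\ \text{ where }U\le W.
\end{equation}
If $0<\lambda\le1/(4C^2)$ and $\kappa\le\lambda/(4C^2)$, then $Z\define\max\{U,W\}+\lambda W$ satisfies $\dot Z\le-\lambda(a+b)/(2C)$ almost everywhere.
\end{lemma}

We construct $V$ by induction on the cardinality of $\sigma$, for all $R$ at once. For $\sigma=\emptyset$ take $V=0$. Now fix $\sigma\ne\emptyset$ and $R$, and let $\mathcal X\define\{\eta\mid|\eta_{\bar\sigma}|<R\}$. We measure all time constants against the \emph{slowest} loop by setting
\[
s\define\min_{i\in\sigma}d_i,\qquad \theta\define s\tau\in\Theta\define\{\theta\in[0,1]^\sigma\mid\max\nolimits_i\theta_i=1\}.
\]
The set $\Theta$ is compact. Near any of its points, the loops divide into a slow group with nearly fixed ratios and a fast group covered by the induction hypothesis. We build a function near each point, and then glue finitely many of them.

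\smallskip
\emph{Step 1: A function attached to a point of $\Theta$.} Fix $\vartheta\in\Theta$. Let $\beta\define\{i\in\sigma\mid\vartheta_i=0\}$ and $\alpha\define\sigma\setminus\beta\ne\emptyset$, and let $\bar D\in\mathcal D_\alpha$ have gains $1/\vartheta_i$. Apply Lemma~\ref{Lem:Converse} to \eqref{Eq:Schur}, with state $\eta_{\bar\beta}$, and rescale the resulting $U$ so that $U\le1/2$ on $\ball_R$. Since $U$ dominates a positive multiple of $q$, there is $R'>R+1$ such that $|\eta_{\bar\beta}|<R'-1$ whenever $\eta\in\mathcal X$ and $U<1$.

Let $W(\eta,\tau_\beta)$ be the function given by the induction hypothesis for $(\beta,R')$, with constant $\rho'<1$. For $0<\lambda<1-\max\{1/2,\rho'\}$, define on $\mathcal X\times(0,\infty)^\sigma$
\[
V^\vartheta\define\min\big\{1,\ \max\{U,W\}+\lambda W\big\},
\]
with value $1$ where $W$ is undefined. This function is locally Lipschitz, since it equals $1$ whenever $|\eta_{\bar\beta}|\ge R'-1$.

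The points $\eta\in\mathcal X$ at which $U,W<1$ lie in a bounded set independent of $\tau$ and $\lambda$. At these points $U\asymp q$ and $W\asymp r_\beta$, so \eqref{Eq:Compare} gives the lower bound in \eqref{Eq:V0}. The bounds \eqref{Eq:Vb} and \eqref{Eq:Vc} are inherited from $U$ and $W$. The upper bound in \eqref{Eq:V0} holds because $V^\vartheta$ is uniformly Lipschitz in $\eta$ on the convex set $\mathcal X$ and vanishes at $\pi_\sigma(\eta)$. On $\ball_R$ we have $V^\vartheta\le\max\{1/2,\rho'\}+\lambda<1$. Thus $V^\vartheta$ has every required property except possibly \eqref{Eq:Va}.

\smallskip
\emph{Step 2: Decrease for $\theta$ near $\vartheta$.} Suppose $|\theta-\vartheta|<\kappa\le\frac12\min_{i\in\alpha}\vartheta_i$ and $U,W<1$. In this step $C$ is independent of $\tau$, $\kappa$ and $\lambda$. Write $D=D_\alpha+D_\beta$ with $D_\alpha\in\mathcal D_\alpha$ and $D_\beta\in\mathcal D_\beta$, and set
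\[
a\define sU,\qquad b\define|D_\beta F(\eta)|.
\]
Since $d_i=s/\theta_i$, we have $\|D_\alpha-s\bar D\|\le C\kappa s$, and $d_i\ge s/\kappa$ for $i\in\beta$. Together with \eqref{Eq:Compare}, this gives
\begin{align*}
sW&\le Cs|F_\beta(\eta)|\le C\kappa b,\\
|D_\alpha F(\eta)-s\bar DF(\pi_\beta(\eta))|&\le Cs(W+\kappa U)\le C\kappa(a+b),\\
|D_\alpha F(\eta)|&\le C(a+\kappa b).
\end{align*}
The function $U$ does not depend on $\eta_\beta$. Differentiating along \eqref{Eq:Flow}, we obtain
\begin{align*}
\dot U&=\nabla U^\transp D_\alpha F\le-a/C+C\kappa(a+b),\\
\dot W&=\nabla_\eta W^\transp(D_\beta F+D_\alpha F)\le-b/C+C(a+\kappa b).
\end{align*}
Where $U\le W$ we also have $a\le sW\le C\kappa b$. Hence \eqref{Eq:TwoScale} holds. Fix $\lambda$, and then $\kappa$, as in Lemma~\ref{Lem:Composite}. Since $|DF|\le C(a+b)$, the function $V^\vartheta$ satisfies \eqref{Eq:Va}, for a suitable $M$, on the region $|\theta-\vartheta|<\kappa$.

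\smallskip
\emph{Step 3: Gluing.} Choose finitely many points $\vartheta^k$, with radii $\kappa_k$ and functions $V^k$ as above, such that the balls $|\theta-\vartheta^k|<\kappa_k/2$ cover $\Theta$. Let $M$ and $\rho$ serve for all $V^k$. Define
\[
\omega_k(\theta)\define1+\frac{2M^2}{\kappa_k}\max\Big\{0,\,|\theta-\vartheta^k|-\frac{\kappa_k}2\Big\},\qquad
V\define\min_k\ \omega_k(\theta)V^k .
\]
For each $\theta$ some index $j$ has $\omega_j(\theta)=1$. Therefore $\min_kV^k\le V\le V^j\le1$, which proves \eqref{Eq:V0}. Furthermore, for every $k$,
\[
V^j\le\min\{1,Mr_\sigma\}\le M^2V^k .
\]
If $|\theta-\vartheta^k|\ge\kappa_k$, then $\omega_k\ge1+M^2$, so $k$ cannot attain the minimum outside the null set $\{r_\sigma=0\}$. At almost every point of $\{V<1\}$ we thus have $\nabla V=\nabla(\omega_kV^k)$ for an index with
\[
|\theta-\vartheta^k|<\kappa_k,\qquad V^k<1,\qquad 1\le\omega_k\le1+M^2 .
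\]
This proves \eqref{Eq:Va} and \eqref{Eq:Vb}, with a larger constant. Finally, $\|\partial\theta/\partial\tau\|\le Cs$ and $sV^k\le Cs|F_\sigma|\le C|DF|$, so
\[
|\nabla_\tau V|\le CsV^k+\omega_k|\nabla_\tau V^k|\le C|DF| .
\]
This is \eqref{Eq:Vc}, and the induction is complete.

\smallskip
We next show (ii)$\Rightarrow$(iii). Along a solution of \eqref{Eq:Flow} from $\ball_R$, \eqref{Eq:Diss} reads $\dot V\le-|\dot\eta|/M$. The solution stays in the bounded set $\{V\le\rho\}$, and its length is at most $M^2r_\sigma(\eta(0))$.

\smallskip
To show (iii)$\Rightarrow$(i), fix $\alpha,\beta,\bar D$, and let $\eta^0$ range over a bounded set. Let $\eta^k$ solve \eqref{Eq:Flow} with $D=\bar D+kI_\beta$ and initial state $\pi_\beta(\eta^0)$. By (iii) and \eqref{Eq:Compare}, its length is at most $Cq(\eta^0)$, uniformly in $k$. Hence the $\eta^k$ are uniformly bounded, and
\[
\int_0^\infty r_\beta(\eta^k)\,dt\le C\int_0^\infty|F_\beta(\eta^k)|\,dt\le C/k .
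\]
The curves $\eta^k_\alpha$ are uniformly Lipschitz, so a subsequence converges locally uniformly. By the last bound, the limit is the $\alpha$-block of the solution $\eta$ of \eqref{Eq:Schur} from $\eta^0$. Length is lower semicontinuous, so this solution has length at most $Cq(\eta^0)$. In particular it stays in a fixed bounded set and converges to an equilibrium.

Let $\ell(t)\define\int_t^\infty|\dot\eta|$. Applying the length bound with initial state $\eta(t)$, and then \eqref{Eq:Compare}, we find
\[
q(\eta(t))\le\ell(t)\le Cq(\eta(t))\le-C\dot\ell(t).
\]
Thus $q(\eta(t))\le Ce^{-t/C}q(\eta^0)$, which is (i).

\smallskip
The last assertion of the theorem is the following lemma, also proved in the Appendix.

\begin{lemma}\label{Lem:Robust}
Let $F$ be $C^2$. If $F$ satisfies Definition~\ref{Def:Robust}, then (i) holds. If (ii) and (iii) hold, then $F$ satisfies Definition~\ref{Def:Robust}.
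\end{lemma}

This completes the proof.
\end{pfof}

Letting $\eta_0$ move gives a version of Tikhonov's theorem in which the small parameters have arbitrary ratios and may cross one another. Write $\pi(y)$ for the value of $\pi_{\indx{N}}$ on the slice $\eta_0=y$.

\begin{corollary}\label{Cor:Tikhonov}
Let $F$ be robustly block $D$-stable and $g$ locally Lipschitz. Fix $\eta(0)$ and consider
\[
\dot\eta_0=g(\eta),\qquad \tau_i(t)\dot\eta_i=F_i(\eta),\quad i\in\indx{N}.
\]
Suppose $\dot y=g(\pi(y))$, $y(0)=\eta_0(0)$, has a solution on $[0,T]$. Then there are $\delta,C>0$ such that, for all Lipschitz $\tau_i$ with $0<\tau_i\le\bar\tau\le\delta$ and $|\dot\tau_i|\le\delta$,
\[
|\eta_0(t)-y(t)|\le C\bar\tau,\qquad|\eta(t)-\pi(y(t))|\le C\big(\bar\tau+e^{-t/(C\bar\tau)}\big),\qquad t\in[0,T].
\]
\end{corollary}

\begin{pfof}{Corollary \ref{Cor:Tikhonov}}
Take $V$ for $\sigma=\indx{N}$ and $R>|\eta(0)|+\max|y|+1$. While $V<1$ and $|\eta_0|<R$, \eqref{Eq:Diss} gives $\dot V\le-V/(C\bar\tau)+C$ for small $\delta$. Hence $V\le\rho e^{-t/(C\bar\tau)}+C\bar\tau$ and $\int_0^t r_\sigma\le C\bar\tau$. Gr\"onwall's inequality then gives $|\eta_0-y|\le C\bar\tau$. For small $\delta$, these bounds keep $V<1$ and $|\eta_0|<R$ on all of $[0,T]$. The second estimate follows from $r_\sigma\le MV$.
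\end{pfof}

\section{Application to Decentralized Integral Control of Nonlinear Systems}

Consider a nonlinear plant with constant disturbance $w=\eta_0$ and local inputs $u_i=k_i(\eta_i)$. Absorbing the maps $k_i$ into the model, the closed loop in configuration $\sigma\subseteq\indx{N}$ is
\begin{equation}\label{Eq:CL}
\dot x=f(x,\eta),\qquad e_i=h_i(x,\eta),\qquad
\dot\eta_i=-\varepsilon_i(t)e_i\ \ (i\in\sigma),\qquad\dot\eta_{\bar\sigma}=0,
\end{equation}
where $f$ and $h_i$ are locally Lipschitz. Disconnected loops hold arbitrary constant values.

We assume the plant is \emph{exponentially stable on bounded sets}. This means that there is a locally Lipschitz map $\bar x$ with $f(\bar x(\eta),\eta)=0$ such that, for frozen $\eta$,
\[
|x(t)-\bar x(\eta)|\le Ce^{-t/C}|x(0)-\bar x(\eta)|,
\]
with $C$ uniform over bounded sets of $(x(0),\eta)$. The \emph{steady-state map} is $F_i(\eta)\define-h_i(\bar x(\eta),\eta)$.

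The gains are locally Lipschitz functions satisfying
\begin{equation}\label{Eq:Gains}
0<\varepsilon_i(t)\le\varepsilon^\star,\qquad|\dot\varepsilon_i(t)|\le\delta\,\varepsilon_i(t)^2,\qquad i\in\sigma.
\end{equation}
Each loop can enforce \eqref{Eq:Gains} by itself: its gain changes by a fraction of order $\delta$ during one of \emph{its own} time constants. All small constant gains qualify. So do the schedules $c_i(t+t_0)^{-p_i}$, for any $c_i>0$ and $p_i\in(0,1)$, once $t_0$ is large. Write $z=(x,\eta)$, and measure the initial error by $E_0\define|x(0)-\bar x(\eta(0))|+|e_\sigma(0)|$.

\begin{problem}\label{Prob:1}
Determine when both of the following hold.
\begin{enumerate}
\item[(P1)] For every $\sigma$ and every $\eta_{\bar\sigma}$, the system \eqref{Eq:CL} has a unique equilibrium $z^\star$.
\item[(P2)] For every bounded set $\mathcal K$ there are $\varepsilon^\star,\delta,C>0$ such that, for all $\sigma\neq\emptyset$, all $z(0)\in\mathcal K$ and all gains obeying \eqref{Eq:Gains},
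\begin{equation}\label{Eq:Perf}
|z(t)-z^\star|\le CE_0\exp\Big(-\frac1C\int_0^t\min_{i\in\sigma}\varepsilon_i\Big),\qquad
\sum_{i\in\sigma}\int_0^\infty\varepsilon_i|e_i|\,dt\le CE_0 .
\end{equation}
\end{enumerate}
\end{problem}

Under \eqref{Eq:Gains}, each $1/\varepsilon_i$ grows at most linearly, so the first bound forces $z(t)\to z^\star$. For constant gains, the second bound says that the integral absolute error of loop $i$ is at most $CE_0/\varepsilon_i$, no matter how slowly the other loops are tuned.

\subsection{Main Stability Result}

\begin{theorem}\label{Thm:Control}
Assume the plant is exponentially stable on bounded sets. Then (P1) and (P2) hold if and only if the steady-state map $F$ is robustly block $D$-stable. The condition remains necessary if (P2) is required only for constant gains.
\end{theorem}

For a stable LTI plant with DC gain $G$ and block diagonal feedback gain $K$, the condition is that $-GK$ be robustly block $D$-stable, and linearity makes the constants independent of $\mathcal K$. In that case Theorem~\ref{Thm:Control} adds retuning, uniform transient bounds and a converse to \cite[Theorem 2]{CSP}.

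\begin{pfof}{Theorem \ref{Thm:Control}}
The equilibria of \eqref{Eq:CL} are the points with $x=\bar x(\eta)$ and $F_\sigma(\eta)=0$. Let $Y(x,\eta)$ be given by Lemma~\ref{Lem:Converse} for the frozen plant and $q=|x-\bar x(\eta)|$. Along \eqref{Eq:CL}, on bounded sets,
\begin{equation}\label{Eq:Y}
Y\asymp|x-\bar x(\eta)|,\qquad\dot Y\le-Y/C+C|\dot\eta| .
\end{equation}

Suppose $F$ is robustly block $D$-stable. Regularity gives (P1). Fix $\sigma$ and $\mathcal K$, choose $R$ with $|\eta|<R$ on $\mathcal K$, and take $V$ from Theorem~\ref{Thm:Main}(ii). Rescale $Y$ so that $Y\le1/2$ on $\mathcal K$. Let $D(t)\in\mathcal D_\sigma$ have gains $\varepsilon_i(t)$. Then \eqref{Eq:Gains} says $|\dot\tau_i|\le\delta$, and we choose $\delta\define1/(2M^2\sqrt N)$.

The states at which $V,Y<1$ lie in a bounded set independent of the gains. There,
\[
|\dot\eta-DF(\eta)|\le C\varepsilon^\star Y,\qquad|DF(\eta)|\le C\varepsilon^\star V .
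\]
Put $a\define|DF(\eta)|$, $b\define Y$ and $\kappa\define\varepsilon^\star$. By \eqref{Eq:Diss} and \eqref{Eq:Y},
\[
\dot V\le-a/(2M)+C\kappa b,\qquad\dot Y\le-b/C+C(a+\kappa b),
\]
and $a\le C\kappa b$ where $V\le Y$. Choose $\lambda<1-\max\{\rho,1/2\}$, and then $\varepsilon^\star\le1$, as in Lemma~\ref{Lem:Composite}. The function $Z\define\max\{V,Y\}+\lambda Y$ starts below $1$ and satisfies $\dot Z\le-(a+b)/C$ while it is below $1$. It therefore stays below $1$, and the solution exists for all $t\ge0$. Moreover,
\[
Z\asymp|z-z^\star|\asymp|x-\bar x(\eta)|+|e_\sigma|,\qquad
Z\min_{i\in\sigma}\varepsilon_i\le C(a+b),\qquad|\dot\eta|\le C(a+b).
\]
Integrating the inequality for $\dot Z$ gives both bounds in \eqref{Eq:Perf}. There are finitely many $\sigma$, so (P2) follows.

Conversely, assume (P1), and (P2) for constant gains. By (P1), $\pi_\sigma$ is well defined. Let $\eta(0)$ range over a bounded set and take $x(0)=\bar x(\eta(0))$, so that $E_0=|F_\sigma(\eta(0))|$. The first bound in \eqref{Eq:Perf}, at $t=0$, shows that $F$ is regular.

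Now fix $D\in\mathcal D_\sigma$ and use the gains $sD$ with $s\downarrow0$. The solutions are uniformly bounded, so $|\dot\eta|=O(s)$, and \eqref{Eq:Y} gives $Y=O(s)$ uniformly in time. In the time variable $st$, the controller state therefore solves $\eta'=DF(\eta)+O(s)$, and it converges locally uniformly to the solution of \eqref{Eq:Flow}. By the second bound in \eqref{Eq:Perf} and lower semicontinuity, that solution has length at most $C|F_\sigma(\eta(0))|$, with $C$ independent of $D$. By \eqref{Eq:Compare}, this is Theorem~\ref{Thm:Main}(iii).
\end{pfof}

Any prescribed finite number of connections, disconnections or gain jumps, at arbitrary times, is also tolerated. One applies \eqref{Eq:Perf} on each interval in turn, enlarging $\mathcal K$ at each step; the constants then depend on the number of events.

\subsection{Tests and an Example}

The first test below shows that the certificate of \cite{CSP}, imposed on increments of $F$, suffices for nonlinear plants. The second shows that the classical $2\times2$ test may be applied pointwise.

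\begin{proposition}\label{Prop:Tests}
A locally Lipschitz map $F$ is robustly block $D$-stable in each of the following cases.
\begin{enumerate}
\item[(a)] There is $M$ such that each $D\in\mathcal D_{\indx{N}}$ admits $P_D=P_D^\transp\ge0$ with $\|P_DD\|\le M$ and
\begin{equation}\label{Eq:Incr}
(\eta-\eta')^\transp P_DD\big(F(\eta)-F(\eta')\big)\le-|\eta-\eta'|^2\qquad\text{whenever }\eta_0=\eta_0'.
\end{equation}
\item[(b)] There are two scalar loops, $F$ is $C^2$, the matrix $J=\partial(F_1,F_2)/\partial(\eta_1,\eta_2)$ is bounded, and $-J_{11}$, $-J_{22}$ and $\det J$ are bounded below by a positive constant.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. By Proposition~\ref{Prop:Linear}, case (a) covers every globally Lipschitz perturbation, with small enough Lipschitz constant, of a robustly block $D$-stable linear map. Diagonal stability is not needed.

This gives a linearization principle. Suppose $f$ and $h$ are $C^1$ near an equilibrium with $e=0$, that $\partial f/\partial x$ is Hurwitz there, and that the negative of the DC gain from $(\eta_1,\ldots,\eta_N)$ to $e$ is robustly block $D$-stable. Then \eqref{Eq:Perf} holds, with $z^\star$ the nearby equilibrium, on a neighbourhood which is \emph{the same for all gains} obeying \eqref{Eq:Gains}. To see this, cut off the remainders of the linearizations of $f$ and $h$ so that their global Lipschitz constants are small. The modified plant is exponentially stable and falls under (a). By \eqref{Eq:Perf}, its solutions starting near the equilibrium never reach the modified region.

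Case (a) also covers strongly monotone $-F$, with $P_D$ a multiple of the pseudoinverse of $D$. An example from constrained feedback-based optimization is projected gradient play,
\[
F_i(\eta)=\mathrm{Proj}_{\mathcal U_i}\big(\eta_i-cH_i(\eta)\big)-\eta_i .
\]
Here the sets $\mathcal U_i$ are nonempty, closed and convex, and the steady-state pseudo-gradient $H$ is globally Lipschitz and strongly monotone in $(\eta_1,\ldots,\eta_N)$, uniformly in $\eta_0$. For small $c>0$ the projected step is a contraction, so $-F$ is strongly monotone.

\smallskip
We finish by showing that the rate limit in \eqref{Eq:Gains} has the optimal order. Consider the static plant $e=-A_c\eta$ with two scalar loops and
\[
A_c=\left[\begin{array}{c|c}-c&-1\\\hline1&-c\end{array}\right].
\]
For $c>0$ we have $A_c+A_c^\transp<0$, so $A_c$ is robustly $D$-stable. Given any $\delta>0$, choose $p>0$ so small that
\[
d_1(t)=1-p\sin t\cos^3t,\qquad d_2(t)=1+p\sin^3t\cos t
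\]
are positive and satisfy $|\dot d_i|\le\delta d_i^2$. Direct substitution shows that $\dot\eta=D(t)A_0\eta$ has the solution
\[
\eta(t)=\exp\Big(p\int_0^t\sin^2v\cos^2v\,dv\Big)\,\mathrm{col}(\cos t,\sin t).
\]
Its Floquet multiplier is $e^{p\pi/4}>1$, so the instability persists for small $c>0$. For every $s>0$, the gains $\varepsilon_i(t)=sd_i(st)$ obey the same rate limit and destabilize the same plant. Consequently, a local rule $|\dot\varepsilon_i|\le\psi(\varepsilon_i)$ is safe at sufficiently low gain for every plant covered by Theorem~\ref{Thm:Control} if $\psi(\varepsilon)=o(\varepsilon^2)$. It fails for some such plant if $\psi(\varepsilon)\ge\delta\varepsilon^2$ near zero, for any fixed $\delta>0$.

The same plant shows why we allowed only finitely many disconnections. Closing the two loops alternately, each for a long time, approximates the updates $\eta_1\leftarrow-\eta_2/c$ and $\eta_2\leftarrow\eta_1/c$. One multiplier of the cycle tends to $-1/c^2$. For $0<c<1$, all sufficiently long dwell times therefore give instability.

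\section{Conclusion}

We have extended robust block $D$-stability to nonlinear maps and characterized it through Schur complements, trajectory length and a gain-uniform Lyapunov function. For plants that are exponentially stable on bounded sets, it is exactly the condition under which decentralized low-gain integral loops regulate with gain-independent transient bounds, and it permits each loop to retune slowly on its own time scale. The results are semiglobal, and the constants $\varepsilon^\star$ and $\delta$ come from a compactness argument. Computable estimates of these constants remain to be found.

\appendices
\section{Supporting Proofs}

\begin{pfof}{Lemma \ref{Lem:Converse}}
Let $\varphi_t$ be the flow, and set $U(z)\define\sup_{t\ge0}(2-e^{-t})q(\varphi_t(z))$. Then $q\le U\le Cq$ on bounded sets. For each bounded set there is $T$ such that $q(\varphi_t(z))\le q(z)/2$ for $t\ge T$. The supremum is thus attained in $[0,T]$, so $U$ is locally Lipschitz. If $t\le T$ attains it at the point $\varphi_h(z)$, then
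\[
U(\varphi_h(z))\le\frac{2-e^{-t}}{2-e^{-t-h}}\,U(z)\le\Big(1-\tfrac12e^{-T}(1-e^{-h})\Big)U(z).
\]
Letting $h\downarrow0$ gives $\nabla U^\transp g\le-\frac12e^{-T}U$ at points of differentiability.
\end{pfof}

\begin{pfof}{Lemma \ref{Lem:Composite}}
Almost everywhere on $\{U>W\}$,
\[
\dot Z=\dot U+\lambda\dot W\le-\Big(\frac1C-C\kappa-C\lambda\Big)a-\Big(\frac\lambda C-2C\kappa\Big)b\le-\frac{a+\lambda b}{2C}.
\]
Almost everywhere on $\{U\le W\}$ we have $\dot Z=(1+\lambda)\dot W$. Since $\kappa\le1/(16C^4)$, there $a\le C\kappa b\le b$ and
\[
\dot W\le-\frac bC+2C^2\kappa b\le-\frac b{2C}\le-\frac{a+b}{4C}.
\]
As $\lambda\le1/4$, both cases give the claim.
\end{pfof}

\begin{pfof}{Lemma \ref{Lem:Robust}}
Suppose first that $F$ satisfies Definition~\ref{Def:Robust}.

\emph{Regularity.} Taking $B=0$ shows that each $\sigma$-slice contains exactly one zero $\bar\eta$ of $F_\sigma$. Let $J\define\partial F_\sigma/\partial\eta_\sigma$ at $\bar\eta$. Take $B_\sigma(\eta)=\chi(\eta)\Delta(\eta_\sigma-\bar\eta_\sigma)$ and $B_{\bar\sigma}=0$, where $\chi$ is a smooth cutoff equal to $1$ near $\bar\eta$. For all small matrices $\Delta$, the point $\bar\eta$ is then the stable equilibrium of the perturbed slice. Hence $D_{\sigma,\sigma}(J+\Delta)$ has no eigenvalue in the open right half-plane, for any $D\in\mathcal D_\sigma$. Replacing $\Delta$ by $\Delta+tD_{\sigma,\sigma}^{-1}$ with small $t>0$ also excludes imaginary eigenvalues. Thus $J$ is a robustly block $D$-stable matrix.

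By uniqueness and the implicit function theorem, $\pi_\sigma$ is $C^2$. On a compact set, the bound $r_\sigma\le C|F_\sigma|$ holds near the zeros of $F_\sigma$ because $J$ is invertible, and away from them by compactness. So $F$ is regular.

\emph{Convergence of \eqref{Eq:Schur}.} Let $\eta$ solve \eqref{Eq:Schur}, and put $\zeta(t)\define\pi_\beta(\eta(t))$ and $D^k\define\bar D+kI_\beta$. By the previous step, $\partial F_\beta/\partial\eta_\beta$ is Hurwitz along $\zeta$. The classical one-parameter Tikhonov theorem \cite[Theorem 11.1]{KhalilBook} then says that the solution of $\dot\eta=D^kF(\eta)$ from $\zeta(0)$ tends to $\zeta$ as $k\to\infty$, uniformly on compact intervals of existence of $\zeta$. By Definition~\ref{Def:Robust}(a), $\zeta$ is bounded, and hence exists for all $t\ge0$.

Let $\chi$ be a smooth cutoff equal to $1$ on its range, and define the $C^1$ map
\[
B\define k^{-1}\chi\,I_\beta\,(\partial\pi_\beta)\,\bar DF .
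\]
Since $F_\beta(\zeta)=0$ and $\dot\zeta=\partial\pi_\beta(\zeta)\bar DF(\zeta)$, the curve $\zeta$ is an \emph{exact} solution of $\dot\zeta=D^k(F+B)(\zeta)$. For large $k$, Definition~\ref{Def:Robust}(b) shows that $\zeta$ converges. Hence $q(\eta(t))\to0$.

The same construction applies to the linear map $J$, without a cutoff. It exhibits the linearization $\bar D_{\alpha,\alpha}(J_{\alpha,\alpha}-J_{\alpha,\beta}J_{\beta,\beta}^{-1}J_{\beta,\alpha})$ of \eqref{Eq:Schur} as the restriction of $D^k_{\sigma,\sigma}(J+\Delta)$ to an invariant subspace, with $\Delta=O(1/k)$. The linearization is therefore Hurwitz.

\emph{Uniformity.} For $\eta_{\bar\sigma}$ in a compact set, these linearizations form a compact set of Hurwitz matrices. The exponential estimate thus holds on a tube $\{q<q_0\}$. By continuous dependence, all solutions from a compact set enter the tube by a common time, and they are uniformly bounded up to that time. Gr\"onwall's inequality on this initial interval proves (i).

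\smallskip
Now suppose (ii) and (iii) hold. Condition (iii) gives Definition~\ref{Def:Robust}(a), and also total block $D$-stability of $F$ itself. Fix $R$ and a small $\nu>0$.

\emph{Straightening the perturbation.} We claim that, for small $\mu$, every $B$ in Definition~\ref{Def:Robust}(b) can be written as
\begin{equation}\label{Eq:Straight}
(F+B)(\eta)=(I+S(\eta))\,F(\eta+\phi(\eta)),
\end{equation}
where $\phi$ and $S$ are $C^1$ and vanish outside $\ball_R$, $S$ is block diagonal, and $|\phi|,\|\partial\phi\|,\|S\|\le\nu$.

Consider $\Psi_\eta(p,S)\define(I+S)F(\eta+p)-F(\eta)$, with values in the blocks $1,\ldots,N$. Its derivative at zero, $\mathcal L_\eta(p,S)=\partial F(\eta)p+SF(\eta)$, is onto. Indeed, let $\gamma\define\{i\in\indx{N}\mid F_i(\eta)=0\}$. Regularity makes $\partial F_\gamma/\partial\eta_\gamma$ invertible at $\eta$, so $p_\gamma$ can assign the blocks in $\gamma$. Each remaining block can then be assigned by $S_i$.

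The right inverse $\mathcal R_\eta\define\mathcal L_\eta^*(\mathcal L_\eta\mathcal L_\eta^*)^{-1}$ is $C^1$ in $\eta$. By the implicit function theorem, $\Psi_\eta(\mathcal R_\eta v)=y$ has a $C^1$ solution $v(\eta,y)$ for $|\eta|\le R$ and small $|y|$, with $v(\eta,0)=0$. Set $(\phi,S)\define\mathcal R_\eta v(\eta,B(\eta))$. This pair vanishes where $B$ does, and tends to zero in $C^1$ as $\mu\to0$. The claim follows.

\emph{Stability of the perturbed flow.} Let $\dot\eta=D(F+B)(\eta)$ and $\zeta\define\eta+\phi(\eta)$. Since $S$ commutes with $D$, \eqref{Eq:Straight} gives
\[
\dot\zeta=(I+\partial\phi)(I+S)DF(\zeta),\qquad|\dot\zeta-DF(\zeta)|\le3\nu|DF(\zeta)| .
\]
Take $V$ for $(\sigma,R+2)$, and let $6\nu M^2\le1$. If $\eta(0)\in\ball_{R+1}$, then $\zeta(0)\in\ball_{R+2}$ and $|\zeta_{\bar\sigma}(t)|<R+2$ for all $t$. By \eqref{Eq:Diss}, $\frac{d}{dt}V(\zeta,\tau)\le-|DF(\zeta)|/(2M)$. So $\eta$ has length at most $Cr_\sigma(\zeta(0))$.

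It follows that every solution entering $\ball_{R+1}$ converges to an equilibrium, and that every equilibrium in $\ball_{R+1}$ is stable. The other solutions and equilibria are those of the unperturbed flow and have the same properties. Finally, the equilibria in a $\sigma$-slice are the fixed points of
\[
\eta_\sigma\mapsto\big[\pi_\sigma(\eta+\phi(\eta))-\phi(\eta)\big]_\sigma .
\]
This map depends on $\eta_\sigma$ only through $\phi$. For small $\nu$ it is a contraction on every slice, so the equilibrium is unique. Hence $F+B$ is totally block $D$-stable.
\end{pfof}

\begin{pfof}{Proposition \ref{Prop:Tests}}
We verify Theorem~\ref{Thm:Main}(i).

(a) The limiting argument here is adapted from \cite{CSP}. Fix $\sigma=\alpha\cup\beta$ and $\bar D\in\mathcal D_\alpha$, and let $\gamma\define\indx{N}\setminus\sigma$. Put $D^k\define kI_\beta+\bar D+k^{-1}I_\gamma$. Along a subsequence, $X^k\define P_{D^k}D^k$ converges to some $X$. Symmetry of $P_{D^k}$ gives $X^k_{i,j}=(d^k_j/d^k_i)(X^k_{j,i})^\transp$ for $i,j\in\indx{N}$. Thus $X_{\beta,\alpha}$, $X_{\beta,\gamma}$ and $X_{\alpha,\gamma}$ vanish, while $X_{\alpha,\alpha}=P\bar D_{\alpha,\alpha}$ for some $P=P^\transp\ge0$.

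If $\eta,\eta'$ are zeros of $F_\beta$ in one $\sigma$-slice, the limit of \eqref{Eq:Incr} is therefore
\[
(\eta_\alpha-\eta'_\alpha)^\transp P\bar D_{\alpha,\alpha}\big(F_\alpha(\eta)-F_\alpha(\eta')\big)\le-|\eta-\eta'|^2 .
\]
Take first $\beta=\emptyset$ and $\bar D=I_\sigma$. Then $P$ is invertible, and $-PF_\sigma$ is continuous and strongly monotone on each slice. It has exactly one zero there, and $r_\sigma\le M|F_\sigma|$. So $F$ is regular.

For general $\beta$, apply the inequality to $\pi_\beta(\eta)$ and $\pi_\sigma(\eta)$. With $y\define\eta_\alpha-\pi_\sigma(\eta)_\alpha$, it reads $y^\transp P\dot y\le-|y|^2$ along \eqref{Eq:Schur}. Since $y$ is arbitrary, $P>0$, and $y$ decays exponentially.

(b) Each $F_i$ is strongly decreasing in $\eta_i$. Since $J^{-1}$ is bounded, Hadamard's global inverse theorem shows that $(F_1,F_2)$ is a diffeomorphism on each $\{1,2\}$-slice, with uniformly Lipschitz inverse. So $F$ is regular.

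Up to a positive gain, the scalar systems \eqref{Eq:Schur} have slopes $J_{ii}$ or $\det J/J_{jj}$. These are bounded above by a negative constant, so the scalar systems are exponentially stable. The remaining system is planar, has an equilibrium, and has a Hurwitz Jacobian at every point. By the planar Markus--Yamabe theorem \cite{Gutierrez}, every solution of such a $C^1$ system converges to the equilibrium. The uniformity step in the proof of Lemma~\ref{Lem:Robust} completes the proof.
\end{pfof}

\end{document}
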